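# Distribution-free Optimization with Covariates: Which Feasible Regions Admit an Algorithm for Convex Lipschitz Costs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic programs conditioned on an observed predictor, with i.i.d. data, a convex Lipschitz cost, and integrable costs and optimal values. An algorithm is distribution-free if its optimality gap vanishes at almost every predictor under every such distribution. For a closed convex feasible region in a separable Hilbert space, we prove that distribution-free algorithms exist for all these costs if and only if the region lies in the sum of a compact set and a line. On such regions a streaming first-order method converges almost surely, without density or smoothness assumptions. On every other region, some cost defeats all algorithms, although the gap averaged over predictors can still be driven to zero. Failure already occurs for a simple recourse linear program with two nonnegative first-stage variables, and with bounded data when there are three. In contrast, convex quadratic costs with bounded coefficients are solvable on every finite-dimensional region.

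**Keywords:** contextual stochastic optimization, universal pointwise consistency, stochastic subgradient method, maximal inequality, simple recourse

## 1 Introduction

In the model of Bertsimas and Kallus [1], a decision maker observes the value $z$ of a predictor $Z$ and faces the problem

$$c^*(z)=\inf_{x\in X} f(x,z),\qquad f(x,z)=\mathbb E[F(x,W)\mid Z=z]. \tag{1}$$

The joint law of $Z$ and the response $W$ is known only through samples. They prove that locally weighted sample average approximation is asymptotically optimal, under equicontinuity and a boundedness or coercivity condition. Diao and Sen [6] obtain asymptotic optimality with a first-order method, Robust LEON (learning enabled optimization with non-parametric estimation). Their analysis assumes a joint density, a compact feasible region, and Hölder continuity of $f(x,\cdot)$. Kernel methods for (1) are analyzed further, under regularity conditions, in [2, 16].

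The aim of [6] is to free stochastic programming from distributional input. For estimating one conditional expectation, that aim has been fully achieved: local averages converge at almost every predictor whenever the response is integrable [4, 7, 15]. For optimization without predictors, stochastic approximation [12] needs no compactness. One might therefore expect the two theories to combine on any convex region. They do not.

**Example 1.** Let $X=\mathbb R^n_+$, and consider one demand $w_0$ with random yields $w_1\in\mathbb R^n$:

$$F(x,w)=\min\{y\ge 0:\ y+\langle w_1,x\rangle\ge w_0\}=(w_0-\langle w_1,x\rangle)_+,\qquad w_0\le 1,\ \|w_1\|\le 1. \tag{2}$$

For $n=1$, the algorithm of section 3 converges at almost every predictor under every distribution. For $n\ge2$, no algorithm does, even if $Z$ is known to be uniform on $[0,1]$. Indeed, take any algorithm that always converges on average. Under some distribution, at 99% of the predictors, the decision $x=0$ costs nothing while the algorithm's expected cost is unbounded along the sequence of sample sizes. For $n\ge3$ this happens even with $|W_0|\le1$.

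This raises the question of which feasible regions admit distribution-free algorithms at all. We answer it for convex Lipschitz costs and i.i.d. data, under the integrability condition of section 2. The region must be contained in a *tube*, the sum of a compact set and a line, and this condition is also sufficient. For a polyhedron, it says that the recession cone has dimension at most one.

The closest negative results we know are of a different kind. Sample average approximation can fail on a Hilbert ball, but other algorithms succeed there [13]. Nearest neighbor regression can fail in general metric spaces of predictors [9]. The predictor spaces admitting universal consistency are characterized in [10], and realizable learning with unbounded metric losses in [14]. Both characterizations concern risk averaged over the predictor. In our setting the averaged problem is always solvable, and the obstruction comes from the geometry of the decisions.

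Section 2 states the characterization. Section 3 proves sufficiency through a maximal inequality for optimality gaps, and section 4 applies the same idea to quadratic costs. Sections 5 and 6 prove necessity. Proofs of the technical lemmas are in the Appendix.

## 2 Mathematical Setting

Let $H$ be a separable real Hilbert space. We write $t_+=\max\{t,0\}$, and $\Pi_C$ for the projection onto a closed convex set $C$. The predictor takes values in $\mathbb R^d$ and has law $\mu$. The response takes values in a standard Borel space $\mathcal W$. We define $f$ through a regular conditional distribution, and assume the following.

**(B1)** (Data) The pairs $(Z_i,W_i)$ are independent copies of $(Z,W)$, and are independent of it.

**(B2)** (Feasible region) $X\subset H$ is closed and convex. After a translation, $0\in X$.

**(B3)** (Cost) $F:H\times\mathcal W\to\mathbb R$ is measurable. There is $L<\infty$ such that every $F(\cdot,w)$ is convex and $L$-Lipschitz.

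**(B4)** (Integrability) $\mathbb E|F(0,W)|<\infty$ and $\mathbb E\,c^*(Z)>-\infty$.

Only B4 restricts the law of $(Z,W)$, and its second part is automatic for nonnegative costs. We let $G(x,w)$ be a measurable subgradient of $F(\cdot,w)$, for instance the one of least norm.

A *rule* chooses a decision $\hat x_N(z)\in X$ as a measurable function of $z$, the first $N$ data pairs, and independent randomness. It may know $X$ and $F$ and use unlimited computation. Its optimality gap is

$$\Gamma_N(z)=f(\hat x_N(z),z)-c^*(z).$$

**Definition 1.** Under a given law, a rule is *pointwise consistent* if $\Gamma_N(z)\to0$ in probability for $\mu$-almost every $z$. It is *consistent on average* if $\Gamma_N(Z)\to0$ in probability. It is *distribution-free* for $(X,F)$ if it is pointwise consistent under every law satisfying B4.

Pointwise consistency implies consistency on average, by dominated convergence. It is weaker than both the convergence of expected gaps in [6] and the almost sure convergence in [1].

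**Definition 2.** A *tube* is a set $K+\mathbb Re$, where $K\subset H$ is compact and $e$ is a unit vector or zero.

Write $Px=x-\langle e,x\rangle e$. Then $X$ lies in a tube with direction $e$ exactly when $P(X)$ is totally bounded.

**Theorem 1** (Characterization). *Under B1 and B2, the following are equivalent.*

1. *$X$ is contained in a tube.*
2. *For every cost and law satisfying B3 and B4, Partition LEON (section 3) has $\Gamma_N(z)\to0$ almost surely and $\mathbb E\Gamma_N(z)\to0$, for $\mu$-almost every $z$.*
3. *For every cost satisfying B3, a distribution-free rule exists.*

Clearly 2 implies 3. Theorem 2 shows that 1 implies 2, and Theorem 4 shows that 3 implies 1.

## 3 Algorithmic Setting

The algorithm keeps the constant-stepsize averaging windows of [6, 12]. It uses nested cells as neighborhoods and enlarges the feasible region gradually. Let $A_q(z)$ be the half-open dyadic cube of side $2^{-q}$ containing $z$, and let $X_q=\{x\in X:\|x\|\le q\}$.

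**Partition LEON.** Given $z$, set $\tilde x_0=0$. For $q=1,2,\dots$, perform the following steps.

1. (Setup) Set $u_1=0$ and $\gamma=q^{-4}$.
2. (Updates) For $l=1,\dots,q^8$, read new data until a pair has $Z_i\in A_q(z)$. Set $u_{l+1}=\Pi_{X_q}(u_l-\gamma G(u_l,W_i))$.
3. (Averaging) Set $\tilde x_q=q^{-8}\sum_{l\le q^8}u_l$.

The decision $\hat x_N(z)$ is the last $\tilde x_q$ completed with the first $N$ pairs.

For the analysis, run the algorithm at the random predictor $Z$. Put

$$g(x)=f(x,Z)-c^*(Z),\qquad f_q(x,z)=\mathbb E[F(x,W)\mid Z\in A_q(z)].$$

Let $\mathcal G_q$ be generated by the whole data stream and the cell $A_q(Z)$. Because the cells are nested, $\tilde x_1,\dots,\tilde x_q$ are $\mathcal G_q$-measurable. Because $Z$ is independent of the stream,

$$\mathbb E[f(y,Z)\mid\mathcal G_q]=f_q(y,Z)\quad\text{for every bounded $\mathcal G_q$-measurable } y. \tag{3}$$

Define

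$$e_q=f_q(\tilde x_q,Z)-\inf_{X_q}f_q(\cdot,Z),\qquad \Delta_p=\mathbb E g(\tilde x_p)+\sum_{q>p}\mathbb E e_q .$$

**Lemma 1.** *Assume B1–B4, where the Lipschitz condition may be weakened to $\|G(x,w)\|\le L(1+\|x\|)$. Then every window is completed almost surely, $\mathbb Ee_q\le(1+4L^2)/(2q^2)$, and $\Delta_p\to0$.*

*Proof.* See the Appendix. ■

The quantity $\Delta_p$ may decrease arbitrarily slowly, so the Borel–Cantelli lemma does not yield pointwise convergence. Instead, we control all iterates through a few stored ones.

A *register started at $p\ge1$* is a sequence $(y_q)_{q\ge p}$ with $y_p=\tilde x_p$ that evolves as follows. For $q>p$, it takes the value $y_q=\tilde x_q$ on some event $E_q\in\mathcal G_q$, and keeps the value $y_{q-1}$ otherwise. The next lemma is a relative of the be-the-leader inequality [11].

**Lemma 2** (Register inequality). *Under the assumptions of Lemma 1, every register started at $p$ satisfies $\mathbb Eg(y_q)\le\Delta_p$ for all $q\ge p$.*

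*Proof.* Since $y_{q-1}\in X_q$, identity (3) gives

$$\mathbb E[g(y_q)-g(y_{q-1})]=\mathbb E\big[\mathbb I_{E_q}\big(f_q(\tilde x_q,Z)-f_q(y_{q-1},Z)\big)\big]\le\mathbb Ee_q .$$

Sum these inequalities. ■

**Theorem 2** (Convergence of Partition LEON). *Assume B1–B4.*

*(a) For every $X$, we have $\mathbb E\Gamma_N(Z)\to0$.*

*(b) If $P(X)$ is covered by $M$ sets of diameter at most $\eta$, then*

$$\mathbb E\sup_{q\ge p}g(\tilde x_q)\le L\eta+2M\Delta_p. \tag{4}$$

*(c) If $X$ lies in a tube, then for $\mu$-almost every $z$, $\Gamma_N(z)\to0$ almost surely and in mean.*

*Proof.* (a) Let $q_N$ be the number of windows completed with $N$ pairs. The events $E_q=\{q_N\ge q\}$ belong to $\mathcal G_q$. On $\{q_N\ge p\}$, the resulting register holds $\hat x_N(Z)$ at time $\max\{N,p\}$. Hence

$$\mathbb E\Gamma_N(Z)\le\Delta_p+\mathbb E\Big[\mathbb I(q_N<p)\sum_{q<p}g(\tilde x_q)\Big].$$

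Let $N\to\infty$ and then $p\to\infty$.

(b) We may take the covering sets $C_1,\dots,C_M$ to be disjoint and Borel. For each $i$, use two registers started at $p$. Among the iterates seen since time $p$ with $P\tilde x_q\in C_i$, one register keeps an iterate with the largest height $\langle e,\tilde x_q\rangle$. The other keeps one with the smallest height.

Fix a horizon $q'$ and let $p\le q\le q'$. If $P\tilde x_q\in C_i$, the height of $\tilde x_q$ lies between those of the two points stored for $C_i$ at time $q'$. Some convex combination of those points therefore has the same height, and it is within distance $\eta$ of $\tilde x_q$. The function $g$ is convex, $L$-Lipschitz and nonnegative on $X$. Thus

$$\max_{p\le q\le q'}g(\tilde x_q)\le L\eta+\sum_{\text{registers}}g(y_{q'}).$$

Apply Lemma 2 and let $q'\to\infty$.

(c) A finite $M$ exists for every $\eta>0$. By (4) and Lemma 1, $\sup_{q\ge p}g(\tilde x_q)$ is integrable and decreases to zero almost surely. Since $q_N\to\infty$, Fubini's theorem and dominated convergence give both assertions. ■

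When $X$ is an interval, (4) holds with $M=1$ and $\eta=0$. The expected worst future gap is then at most $2\Delta_p$.

## 4 Partition LEON with Quadratic Costs

For quadratic functions, the stored points need only generate the other iterates with bounded coefficients. Constant-memory summaries of this kind are known in computational geometry [3]. We prove the version that we need.

**Lemma 3.** *There is a measurable procedure that reads $v_1,v_2,\ldots\in\mathbb R^n$ in order and maintains sets $I_k\subset I_{k-1}\cup\{k\}$, with $I_0=\emptyset$ and $|I_k|\le2^n-1$, such that the following holds. Every $v_j$ with $j\le k$ equals $\sum_{i\in I_k}\lambda_iv_i$ for some coefficients with $\sum|\lambda_i|\le15^n$.*

*Proof.* See the Appendix. ■

**Theorem 3.** *Let $H=\mathbb R^n$ and assume B1, B2 and B4. Let $F$ be measurable, with each $F(\cdot,w)$ a convex quadratic polynomial satisfying $\|G(x,w)\|\le L(1+\|x\|)$. Then*

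$$\mathbb E\sup_{q\ge p}g(\tilde x_q)\le450^{\,n+1}\Delta_p,$$

*and the conclusion of Theorem 2(c) holds for every $X$.*

*Proof.* Apply Lemma 3 to the vectors $(\tilde x_q,1)\in\mathbb R^{n+1}$, $q\ge p$. The retained points can be held in $2^{n+1}$ registers, by overwriting a register that is no longer needed. At a fixed horizon, call these points $y_i$ and let $m=\max_i g(y_i)$.

Write $g(x)=B((x,1),(x,1))$ with $B$ symmetric and bilinear. Since $g$ is convex and nonnegative on $X$,

$$B((y_i,1),(y_j,1))=2g\Big(\frac{y_i+y_j}2\Big)-\frac{g(y_i)+g(y_j)}2\in[-m,m].$$

Every iterate up to the horizon therefore satisfies $g(\tilde x_q)\le15^{2(n+1)}m$. Lemma 2 gives $\mathbb Em\le2^{n+1}\Delta_p$. Conclude as in Theorem 2. ■

The conditional Hessians may be singular here. Thus the obstruction constructed next is absent from least squares problems with bounded data.

## 5 Tours of Optimal Solutions

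Suppose that nonnegative convex functions are added one at a time, and that we follow minimizers of the partial sums. Charge each function its largest value at a minimizer visited after its arrival. We show that in the plane the total charge can be arbitrarily large, while the final minimum stays equal to one.

Use coordinates $(s,t)$ on $\mathbb R^2$, and let $Q=[0,1]^2$. For affine functions $a_1,\dots,a_m$, put $\Phi_k=t_++\sum_{j\le k}(a_j)_+$.

**Definition 3.** A *cascade* is such a list, together with finitely many *stops* $(k,y)\in\{1,\dots,m\}\times Q$, satisfying:

- **(C1)** For each stop $(k,y)$, the point $y$ minimizes $\Phi_k$ over $\mathbb R^2$.
- **(C2)** Each $a_j$ is strictly decreasing in $t$ and nonpositive on $[0,1]\times\{1\}$.
- **(C3)** $\Phi_m\ge1$ on $\mathbb R^2$.

Let $h_j$ be the largest value of $a_j(y)_+$ over stops with $k\ge j$, or zero if there are none. The *gain* of the cascade is $\sum_jh_j$.

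**Lemma 4.** *There are cascades of arbitrarily large gain. They can be chosen so that every $a_j$ is negative at $(-1,2)$ and strictly decreasing in the direction $(1,1)$.*

*Proof.* See the Appendix. ■

Now suppose that $X$ is not contained in a tube. There are three cases.

- **Case I.** Some bounded sequence in $X$ has no convergent subsequence. A subsequence converges weakly to a point of $X$. We translate that point to $0$ and set $e=0$.

If Case I does not hold, then $X$ is unbounded and its closed bounded subsets are compact. Choose $x_j\in X$ with $\|x_j\|\to\infty$. A limit point of $x_j/\|x_j\|$ is a unit recession direction. Fix any unit recession direction $e$. The set $P(X)$ is not totally bounded, which leaves two possibilities.

- **Case II.** $P(X)$ is bounded.
- **Case III.** $P(X)$ is unbounded.

Only Case III occurs in $\mathbb R^n$. Call a continuous affine function $a$ *recessive* if

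- $a(0)<0$, in Case I;
- $a(0)\le0$ and $a$ is strictly decreasing along $e$, in Cases II and III.

**Definition 4.** A *tour* consists of the following objects:

- nonnegative convex 1-Lipschitz functions $\varphi_0,\dots,\varphi_m$ on $H$, with $\varphi_j(0)\le1$;
- positive probabilities $\pi_0,\dots,\pi_m$ that sum to one;
- finitely many stops $(k,y)$, where $y\in X$ minimizes $\Psi_k=\sum_{j\le k}\pi_j\varphi_j$.

A label $j$ is *$\lambda$-exposed* if $\varphi_j=a_+$ for a recessive $a$, and $\varphi_j(y)\ge\lambda$ at some stop $(k,y)$ with $k\ge j$.

**Lemma 5.** *Suppose that $X$ is not contained in a tube. There is $\lambda>0$ such that, for every $\varepsilon>0$, finite $S\subset X$, and finite set $\mathcal A$ of recessive functions, some tour satisfies:*

- **(T1)** *The $\lambda$-exposed labels have total probability greater than $1-\varepsilon$.*
- **(T2)** *$\Psi_m<\varepsilon$ on $S$.*
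- **(T3)** *$a(y)\le0$ for every $a\in\mathcal A$ and every stop $(k,y)$.*
- **(T4)** *For some $\sigma>0$, every stop has $k\ge1$ and $\Psi_k(x)\ge\Psi_k(y)+\sigma\|x-y\|$ for all $x$.*

*If $H=\mathbb R^n$, any $\lambda>0$ is allowed, and each $\varphi_j$ can be taken to be an average of costs (2). If the recession cone also has dimension at least three, only costs with $|w_0|\le1$ are needed.*

*Proof.* See the Appendix. ■

Property T1 says that nearly every label is badly served at some stop. Properties T2 and T3 allow infinitely many tours to coexist with little interference.

## 6 Impossibility outside Tubes

**Theorem 4.** *Assume B1 and B2, and suppose that $X$ is not contained in a tube. Place the origin as in section 5, and let $\varepsilon\in(0,1)$. There are $c>0$ and a cost satisfying B3 and $0\le F(x,w)\le1+\|x\|$ with the following property.*

*Take any rule that is consistent on average whenever $Z$ is uniform on $[0,1]$. Then, under some law with uniform $Z$,*

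$$f(0,z)=c^*(z)=0\qquad\text{and}\qquad\limsup_{N\to\infty}\mathbb P(\Gamma_N(z)\ge c)=1 \tag{5}$$

*on a set of predictors of measure at least $1-\varepsilon$. In particular, no rule is distribution-free for $(X,F)$.*

*If $H=\mathbb R^n$, the cost can be taken to be (2), and (5) holds for all $c>0$ simultaneously. If the recession cone also has dimension at least three, the response space can be restricted to $|w_0|\le1$.*

The proof hides labels in random tables, as in Devroye's lower bounds [5]. It waits for the rule to converge before revealing more information, as in impossibility proofs for ergodic forecasting [8]. The tours make this strategy effective against convex optimization.

*Proof.* **Step 1: the cost.** If $H=\mathbb R^n$, put $\alpha_b=2^{-b}$ and $\lambda_b=b2^b$. Otherwise put $\alpha_b=1$ and $\lambda_b=\lambda$, with $\lambda$ from Lemma 5.

For $b=1,2,\dots$, choose tour $b$ by Lemma 5 at level $\lambda_b$. Let $S$ contain all earlier stopping points, and let $\mathcal A$ contain the recessive functions of all earlier exposed labels. Use the error

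$$\varepsilon_b=2^{-b}\min\{\varepsilon,\eta_1,\dots,\eta_{b-1}\},\qquad\text{where }\eta_b=\alpha_b\sigma_b\lambda_b/4 .$$

Let $J=(J_b)$ be independent labels, with $J_b$ distributed according to the probabilities of tour $b$. We now specify the response given $J$.

In infinite dimension, set $W=J$ and $F(x,J)=\sup_b\varphi_{b,J_b}(x)$. In $\mathbb R^n$, select $b$ with probability $2^{-b}$, and then draw a cost (2) whose mean is $\varphi_{b,J_b}$. In both cases B3 holds and $0\le F\le1+\|x\|$, so B4 holds under every law. The mean cost $\bar F_J$ given $J$ satisfies, for every $b$,

$$\alpha_b\varphi_{b,J_b}\ \le\ \bar F_J\ \le\ \alpha_b\varphi_{b,J_b}+\sum_{b'\ne b}\varphi_{b',J_{b'}} . \tag{6}$$

**Step 2: the distributions.** Generate the labels from independent bits $B_{b,k}$, $1\le k\le m_b$, with

$$\mathbb P(B_{b,k}=1)=\frac{\pi_{b,k}}{\pi_{b,0}+\dots+\pi_{b,k}} .$$

Let $J_b$ be the largest $k$ with $B_{b,k}=1$, or zero if there is none. This gives $J_b$ the required law. Number all bits $1,2,\dots$ by increasing $b$ and, within each tour, by decreasing $k$. Let $b(r)$ be the tour containing bit $r$.

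For bit $i$, divide $[0,1]$ into $K_i$ equal intervals. A table $\theta_i\in\{0,1\}^{K_i}$ assigns a value to each interval. For $1\le r\le\infty$, define a law $\mathcal M_r(\theta)$ as follows:

- $Z$ is uniform on $[0,1]$;
- bits with index less than $r$ are read from their tables at $Z$;
- all other bits are drawn afresh for each observation;
- $W$ is generated from the resulting labels as in Step 1.

Let $f^{r,\theta}$ be the conditional objective under this law.

We choose the table sizes inductively. Once $K_1,\dots,K_{r-1}$ are fixed, there are only finitely many laws $\mathcal M_r(\theta)$. By consistency on average, some $N_r>N_{r-1}$ (with $N_0=0$) makes the event

$$D_r=\Big\{f^{r,\theta}(\hat x_{N_r}(Z),Z)-\inf_X f^{r,\theta}(\cdot,Z)>\eta_{b(r)}\Big\}$$

have probability at most $2^{-r}$ under each of them. Set $K_r=2^rN_r^2$.

**Step 3: passing to one law.** Draw all table entries independently, each with the law of its bit. Then draw the data from $\mathcal M_\infty(\theta)$.

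The probability that two of $Z_1,\dots,Z_{N_r}$ share an interval in some table $i\ge r$ is at most $N_r^2\sum_{i\ge r}K_i^{-1}\le2^{1-r}$. Given predictors for which this does not happen, the entries read from those tables are independent fresh bits. The joint conditional law of $\theta_1,\dots,\theta_{r-1}$ and the first $N_r$ responses is then the same as under $\mathcal M_r$. Given the data, the event $D_r$ involves no other tables. Hence $\mathbb P(D_r)\le3\cdot2^{-r}$.

These probabilities are summable, so

$$\mathbb P(D_r\mid\theta,Z=z)\to0\quad\text{for almost every }(\theta,z). \tag{7}$$

By T1, all labels read at $Z$ are exposed with probability at least $1-\varepsilon$. Fubini's theorem provides a fixed $\theta$ for which both this property and (7) hold on a set of $z$ of measure at least $1-\varepsilon$. We show that $\mathcal M_\infty(\theta)$ is the required law.

**Step 4: the gap.** Fix such a $z$, and let $J$ be its labels. Exposed functions vanish at the origin, so (6) gives $f(0,z)=c^*(z)=0$.

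Fix $b$. There is a stop $(k,y)$ of tour $b$ with $k\ge J_b$ and $\varphi_{b,J_b}(y)\ge\lambda_b$. Let $r$ be the index of $B_{b,k}$. Under $\mathcal M_r(\theta)$ at $z$, the earlier labels are fixed and the later labels have their original laws. Label $b$ has its original law conditioned to be at most $k$.

Put $V=\Psi_{b,k}/(\pi_{b,0}+\dots+\pi_{b,k})$. By T3, the functions of the earlier labels vanish at $y$. By T2, the later tours contribute at most $\sum_{b'>b}\varepsilon_{b'}\le\eta_b$ there in expectation. Thus (6) and T4 give

$$f^{r,\theta}(y,z)\le\alpha_bV(y)+\eta_b,\qquad f^{r,\theta}(x,z)\ge\alpha_bV(y)+\alpha_b\sigma_b\|x-y\| .$$

Outside $D_r$, it follows that $\|\hat x_{N_r}(z)-y\|\le2\eta_b/(\alpha_b\sigma_b)=\lambda_b/2$. The true gap then satisfies

$$\Gamma_{N_r}(z)\ge\alpha_b\,\varphi_{b,J_b}(\hat x_{N_r}(z))\ge\alpha_b\lambda_b/2 .$$

The right side is $b/2$ in finite dimension and $\lambda/2$ otherwise. Let $b\to\infty$ and apply (7). ■

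**Remark.** In $\mathbb R^n$ under B1–B4, Partition LEON converges almost surely at almost every $z$ whose solution set is nonempty and bounded. Indeed, $e_q\to0$ almost surely. Martingale convergence and B3 give $f_q(\cdot,z)\to f(\cdot,z)$ locally uniformly. Convexity then confines $\tilde x_q$ to a bounded set, and convergence follows. This explains why coercive models, such as the shipment problem in [1, 6], escape Theorem 4.

## 7 Conclusions

For convex Lipschitz costs and i.i.d. data, the density and Hölder assumptions of [6] can be removed by using nested cells. Once they are removed, compactness can be weakened to containment in a tube, and no further. Outside tubes, one algorithm is still consistent on average for every distribution satisfying B4. Yet for some cost, no algorithm can guarantee convergence at almost every predictor under every distribution.

Theorem 1 characterizes regions, with the cost ranging over B3. Theorem 3 and the Remark show that particular costs can be solvable on larger regions. Characterizing the solvable pairs $(X,F)$ remains open. Our counterexamples are also not required to have a joint density or to be continuous in the predictor, and we do not determine the exact effect of retaining either condition.

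## Appendix

### Proof of Lemma 1

For almost every $z$, all cells $A_q(z)$ have positive probability, so every window ends. The responses used in window $q$ are i.i.d. with the law of $W$ given $Z\in A_q(z)$. On $X_q$ we have $\|G\|\le2Lq$. For $x\in X_q$, the standard projection estimate [12] gives

$$2\gamma\,\mathbb E[f_q(u_l,z)-f_q(x,z)]\le\mathbb E\|u_l-x\|^2-\mathbb E\|u_{l+1}-x\|^2+4\gamma^2L^2q^2 .$$

Sum over $l$, use convexity, and take the supremum over $x$. This yields

$$\mathbb Ee_q\le \frac{q^2}{2\gamma q^8}+2\gamma L^2q^2=\frac{1+4L^2}{2q^2}.$$

Let $(x_j)$ be dense in $X$. For fixed $m$ and large $p$, identity (3) gives

$$\mathbb Ef(\tilde x_p,Z)\le\mathbb E\min_{j\le m}f_p(x_j,Z)+\mathbb Ee_p .$$

By $L^1$ martingale convergence, the right side tends to $\mathbb E\min_{j\le m}f(x_j,Z)$. This decreases to $\mathbb Ec^*(Z)$ as $m\to\infty$. Hence $\Delta_p\to0$. ■

### Proof of Lemma 3

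We use Gaussian elimination and induction on $n$, the case $n=0$ being trivial. Maintain a pivot $u$, initially zero. On reading $v$, compare first coordinates.

- If $|v^{(1)}|\le2|u^{(1)}|$, choose $|\beta|\le2$ so that $v-\beta u$ has first coordinate zero.
- Otherwise choose $|\beta|<1/2$ so that $u-\beta v$ has first coordinate zero, and then make $v$ the pivot.

Pass the resulting difference to the procedure for dimension $n-1$. Retain the current pivot, together with both parents of each difference retained by that procedure. The initial zero pivot need not be stored. This uses at most $1+2(2^{n-1}-1)$ inputs and never recalls a discarded one.

Measure a vector by the least $\ell_1$ norm of coefficients representing it in the retained inputs. Every passed difference has size at most $C=3\cdot15^{n-1}$. A former pivot has size at most $C$ plus half the size of its successor. By backward induction, every pivot has size at most $2C$. Every other input has size at most $C+4C=15^n$. ■

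### Proof of Lemma 4

**Stacking.** Fix a cascade of gain $A$. Let $(\xi,\ell)$ be affine coordinates on the plane, and let $v<v'$. Suppose that a function $\Phi$ satisfies

$$\Phi\ge\max\{v,\ell\}\ \text{ on }\mathbb R^2,\quad\text{with equality on }\ \mathcal R=\{0\le\xi\le1,\ v\le\ell\le v'\}. \tag{8}$$

For an integer $M$, put

$$\delta=(v'-v)/M,\qquad v_i=v+i\delta,\qquad T_i=\big(\xi,(\ell-v_{i-1})/\delta\big).$$

For $i=1,\dots,M$, add to $\Phi$ the functions $(\delta\,a_j\circ T_i)_+$, in order of $j$.

We claim that before copy $i$, the current sum is at least $\max\{v_{i-1},\ell\}$, with equality on $\mathcal R\cap\{\ell\ge v_{i-1}\}$. For $i=1$ this is (8). Assume it for $i$. After $k$ terms of copy $i$, the sum is at least $v_{i-1}+\delta\,\Phi_k\circ T_i$, with equality on $T_i^{-1}(Q)$. Each stop $(k,y)$ therefore gives a global minimizer $T_i^{-1}y$. At the end of the copy, C3 gives the lower bound $\max\{v_i,\ell\}$. By C2, the added functions vanish on $\mathcal R\cap\{\ell\ge v_i\}$. This proves the claim.

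The copies contribute gain at least $(v'-v)A$. Moreover, $\partial_ta_j<0$ and $\delta\to0$ as $M\to\infty$. For large $M$, all added affine functions are therefore

- negative on any prescribed compact subset of $\{\ell>v'\}$, and
- strictly decreasing along any prescribed direction in which $\ell$ strictly increases.

**Increasing the gain.** The function $a_1=1-t$, with stop $(1,(0,0))$, is a cascade of gain one. Given a cascade of gain $A\ge1$, put $\eta=1/(16A)$ and $\ell=(s+t)/2$. Starting from $t_+$, build a new cascade as follows.

1. Add $((s-t)/2)_+$ and then $(\eta-\ell)_+$. The sum is at least $\max\{\eta,\ell\}$, with equality on $\{0\le t\le s\}$.

2. Stack the given cascade in coordinates $(t/\eta,\ell)$, from $v=\eta$ to $v'=1/2-\eta$. The parallelogram lies in $Q\cap\{t\le s\}$, so (8) holds. Choose $M$ so that the new affine functions decrease strictly in $t$ and are negative on $Q\cap\{\ell\ge1/2\}$.

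3. Add $(1/2-\ell)_+$. The sum is now at least $1/2$, with equality at $(1,0)$. Make this point a stop. The first function of step 1 has value $1/2$ there.

4. Add $(1/2+\eta-t)_+$. The sum is at least $\max\{1/2+\eta,t\}$. Consider the rectangle $|s-1/2|\le\eta$, $1/2+\eta\le t\le1-\eta$. There $s\le t$ and $\ell\ge1/2$, so every added function vanishes and equality holds.

5. Stack the given cascade on this rectangle, with $t$ as the second coordinate. Choose $M$ so that the new affine functions decrease strictly in $t$ and are negative on $[0,1]\times\{1\}$.

6. Add $(1-t)_+$.

All stops lie in $Q$ and satisfy C1. Condition C2 holds because the top edge of $Q$ lies in $\{s\le t,\ \ell\ge1/2\}$. Step 6 ensures C3. The new gain is at least

$$\tfrac12+2\big(\tfrac12-2\eta\big)A=A+\tfrac14 .$$

Iteration gives arbitrarily large gains.

Finally, stack the resulting cascade on $Q$, with $\Phi=t_+$, coordinates $(s,t)$, $v=0$ and $v'=1$. This gives a cascade with no smaller gain. For large $M$, it has the two additional properties. ■

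### Proof of Lemma 5

We first obtain T1–T3 and then break ties to obtain T4.

**Cases I and II.** Choose a bounded sequence in $P(X)$ with no convergent subsequence. After passing to a subsequence, write it as $\bar v+v_j$, where $v_j\to0$ weakly and $\|v_j\|\to\rho>0$. In Case I we use the sequence that defined the origin, so $\bar v=0$. All these vectors are orthogonal to $e$.

Fix $M$. Select $M$ terms far out and far apart in the sequence, and relabel them $v_1,\dots,v_M$. Weak convergence lets us arrange the following:

- their Gram matrix is at least $\rho^2I/4$;
- the vectors $u_i$ in their span with $\langle u_i,v_l\rangle=\mathbb I(i=l)$ satisfy $|\langle u_i,\bar v\rangle|\le1/(8M)$;
- for all large $R\ge\rho$, the points $\bar v+v_i+Re$ lie in $X$, and every $a\in\mathcal A$ is nonpositive at them.

The last property follows from $a(v_j)\to a(0)<0$ in Case I, and from recession along $e$ in Case II.

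Put $\tau=(1+\|e\|)/(4M)$ and $h=1-M\tau\in[1/2,3/4]$. Define

$$a_i(x)=\langle u_i,x-\bar v\rangle-\frac1{4M}-\frac{\langle e,x\rangle}{4MR},\qquad a_0=h-\sum_{i=1}^Ma_i,$$

$$y_l=\bar v+Re+hv_l+\tau\sum_{i=1}^Mv_i .$$

The functions $a_1,\dots,a_M$ are recessive. Each $y_l$ is a convex combination of the points $\bar v+v_i+Re$, so it is feasible and satisfies T3. Also $a_i(y_l)=h\,\mathbb I(i=l)$ for $i\ge1$. Hence $\sum_{i=0}^M(a_i)_+\ge h$, with equality at every $y_l$.

The Gram matrix of the $u_i$ is at most $4I/\rho^2$. It follows that $\|\nabla a_i\|\le3/\rho$ for $i\ge1$, and $\|\nabla a_0\|\le3\sqrt M/\rho$. Moreover $a_0(0)\le2$. With $\kappa=\min\{\rho,1\}/3$, take

$$\varphi_0=\frac{\kappa (a_0)_+}{\sqrt M},\quad\pi_0=\frac{\sqrt M}{M+\sqrt M},\qquad\varphi_i=\kappa(a_i)_+,\quad\pi_i=\frac1{M+\sqrt M}\quad(i\ge1).$$

With stops $(M,y_l)$, this is a tour in which every label $i\ge1$ is $\kappa/2$-exposed. The Cauchy–Schwarz inequality gives

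$$\Psi_M(x)\le\frac{2+6\sqrt M\|x\|/\rho}{M}.$$

Thus T1 and T2 hold for large $M$, with $\lambda=\kappa/2$.

**Case III.** Let $\lambda>0$ be arbitrary, and take a cascade from Lemma 4 with gain $A>3\lambda/\varepsilon$. For $x'\in X$ with $Px'\neq0$, and $R>|\langle e,x'\rangle|$, define

$$T(x)=\Big(\frac{\langle e,x\rangle}R-1,\ \ 2+\frac{\langle e,x\rangle}R-\frac{4\langle Px',x\rangle}{\|Px'\|^2}\Big).$$

We have $T(0)=(-1,2)$, and the linear part of $T$ sends $e$ to $(1,1)/R$. So every $a_j\circ T$ is recessive.

Each $(s,t)\in Q$ is the image of the feasible point

$$\tfrac14(3+s-t)\,Px'+R(1+s)\,e .$$

Use these points to lift the stops. Choose $\|Px'\|$ large, and then $R$ large. This gives T3 and makes the Lipschitz constant of $T$ as small as we wish.

Let $\omega_0=2$. For $j\ge1$, let $\omega_j=h_j/\lambda$ if $h_j>0$, and $\omega_j=1/m$ otherwise. Put $\Omega=\sum_j\omega_j\ge A/\lambda$, and set

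$$\pi_j=\omega_j/\Omega,\qquad\varphi_0=(t_+\circ T)/2,\qquad\varphi_j=(a_j\circ T)_+/\omega_j .$$

Then $\Psi_k=\Phi_k\circ T/\Omega$, so the lifted stops are minimizers. Every label with $h_j>0$ is $\lambda$-exposed. The other labels have total probability at most $3/\Omega<\varepsilon$, which is T1. Also $\Psi_m(0)=2/\Omega<\varepsilon$.

When the Lipschitz constant of $T$ is small enough, T2 holds and all $\varphi_j$ are 1-Lipschitz. Each $\varphi_j$ is then of the form (2).

**Bounded responses.** Suppose that $H=\mathbb R^n$ and that the recession cone has dimension at least three. Take $e$ in its relative interior, and choose $e',e''$ in its span so that $e,e',e''$ are orthonormal.

Replace each $a_j$ by the linear function $\hat a_j(s,t,u)$ that agrees with it at $u=1$. Replace $\Phi_k$ by

$$(1-u)_++t_++\sum_{j\le k}(\hat a_j)_+ .$$

For $u>0$ this is at least $(1-u)_++u\inf\Phi_k$, and for $u\le0$ it is at least one. By C2, $0\le\inf\Phi_k\le1$. Hence the stops, placed at $u=1$, remain minimizers.

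Replace $T$ by the linear map

$$u=\frac{\langle e,x\rangle}R,\qquad s=\frac{\langle e',x\rangle}{R\delta}-u,\qquad t=\frac{\langle e'',x\rangle}{R\delta}+2u .$$

It sends $e$ to $(-1,2,1)/R$, so the lifted functions $\hat a_j$ are recessive. A stop $(s,t)$ lifts to

$$R\big(e+\delta(s+1)e'+\delta(t-2)e''\big).$$

For small $\delta$, this point is feasible and satisfies T3.

Give weight one to each of the two initial functions $(1-u)_+$ and $t_+$, and keep the other weights $\omega_j$. For large $R$, the preceding estimates apply unchanged. All intercepts are now zero or one.

**Breaking ties.** List the stops as $(k_i,y_i)$, $i=1,2,\dots$, with $k_i$ nondecreasing. After $\varphi_{k_i}$, and after any earlier insertions there, insert the function $\chi\|x-y_i\|$ with weight $2^i\omega$. Attach stop $i$ to this new label. Here $\chi,\omega>0$ are small constants.

The original partial sum is minimized at $y_i$. The earlier insertions have total Lipschitz constant at most $(2^i-2)\omega\chi$. The new partial sum therefore exceeds its value at $y_i$ by at least $2\omega\chi\|x-y_i\|$. After normalizing the weights, this is T4.

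For small $\chi$, the inserted functions satisfy Definition 4. For small $\omega$, the strict inequalities T1 and T2 persist. Property T3 is unchanged.

Finally, in $\mathbb R^n$ the function $\|x-y_i\|$ is a constant multiple of $\mathbb E\langle U,x-y_i\rangle_+$, with $U$ uniform on the unit sphere. For small $\chi$, each insertion is thus an average of costs (2) with $|w_0|\le1$. ■
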